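\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\op}{\mathit{op}}
\newcommand{\argu}{\mathit{arg}}
\newcommand{\res}{\mathit{res}}
\newcommand{\pending}{\mathit{pending}}
\newcommand{\Perm}{\mathit{Perm}}
\newcommand{\behavior}{\mathit{behavior}}
\newcommand{\erase}{\mathit{erase}}
\newcommand{\Evolve}{\mathit{Evolve}}
\newcommand{\EvolveInv}{\mathit{EvolveInv}}
\newcommand{\EvolveRet}{\mathit{EvolveRet}}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}

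\title{A Three-Equality Proof of the Tracking Theorem for Linearizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jayanti, Jayanti, Yavuz, and Hernandez showed that an implementation of a shared
object is linearizable if and only if a certain auxiliary set, maintained by its
{\em full tracker}, never becomes empty. Their proof matches the tracker's contents
with the linearizations of a finite run by induction, treating invocations,
intermediate lines, and returns separately. We replace this argument by a chain of
three equalities. Each update of the tracker applies a set of words to the atomic
object, and the product of these sets along a run describes exactly the ways of
inserting linearization points into that run. The proof covers every object type,
including partial and nondeterministic ones, and every set of processes. The
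corresponding theorem for partial trackers follows by monotonicity.
\end{abstract}

\section{Introduction}

Concurrent data structures are easy to get wrong, because their operations can
interleave in a great many ways. The usual standard of correctness is
{\em linearizability} \cite{HW90}: every operation should seem to occur at one
instant between its call and its return. The right instant may depend on steps that
have not yet been taken, so the condition is awkward to establish by reasoning
forward in time.

The {\em tracking technique} of Jayanti, Jayanti, Yavuz, and Hernandez \cite{JJYH}
removes this obstacle. It adds to an implementation one variable $\M^*$, which holds
a set of configurations of an atomic object and is updated at every step. Their main
theorem, which we call the {\em tracking theorem}, says that the implementation is
linearizable exactly when $\M^* \ne \varnothing$ is an invariant. Anyone who accepts
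a machine-checked proof of this invariant as a proof of linearizability is relying
on that theorem. It is therefore worth having a proof that can be checked at a glance.

\subsection{Understanding the Problem}

The work in the tracking theorem lies in showing that, after a finite run, $\M^*$
consists of the final configurations of the run's linearizations. The proof in
\cite[Appendix A]{JJYH} re-establishes this statement after every step. For an
invocation, one inclusion cuts a linearization at a suitably chosen prefix, and the
other extends a linearization of the shorter run. For a return, both inclusions are
argued again. For an intermediate line, a different argument is used: the set is
already closed under linearizing pending operations, so the update does nothing.

These five arguments arise because the two sides are compared step by step, although
a run and its linearization do not take their steps together.

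\subsection{Our Work}

We compare the two sides only once, at the end of the run. To do so, we write atomic
runs as words, in which the name of a process marks its linearization point.

\subsubsection{Our Contributions}

\begin{enumerate}
\item
We give a short, self-contained proof of the tracking theorem with no added
hypotheses. Let $\Pi$ be the set of processes and $C_0$ the initial atomic
configuration. Let $e_i$ be the $i$th event of a finite run if that event is an
invocation or a response, and the empty word otherwise. We observe that:

\begin{center}
\underline{After $k$ steps, $\M^*$ is the set reached from $C_0$ by the words of
$e_1\Pi^*e_2\Pi^*\cdots e_k\Pi^*$.}
\end{center}

The executable words of this form are just the linearizations of the run. No
linearization has to be cut or extended, and no closure invariant is needed. The
three kinds of line are distinguished only when the tracker's definition is read
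off. The one remaining induction is the unrolling of $k$ assignments, and it does
not mention linearizations.

\item
From the same formula, we deduce the soundness and completeness of partial trackers
for linearizability.
\end{enumerate}

The theorem on strong linearizability in \cite{JJYH} is a separate result, which we
do not treat.

\section{Related Work}

Herlihy and Wing \cite{HW87, HW90} introduced the idea of carrying along a set of
{\em possibilities}, governed by rules for invocations, responses, and closure.
Schellhorn, Derrick, and Wehrheim \cite{SDW} developed from it a sound and complete
method based on backward simulation. The trackers, and all the theorems that we
prove, are due to Jayanti et al.\ \cite{JJYH}.

The tracking theorem has since been mechanized in Rocq by Kent et al.\ \cite{Kent},
and by Zhang, Gregersen, and Tassarotti \cite{ZGT}, who present the tracking rules as
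a labeled transition system. Kent et al.\ allow nondeterministic types. They also
define each update as the effect of a line followed by an arbitrary sequence of
linearization steps, which is the content of our Observation~\ref{obs:update}. Our
comparison above is with the written proof in \cite{JJYH}; we make no claim about the
length of these proof scripts. Wang et al.\ \cite{Wang} give a different
characterization, for deterministic non-blocking types, by forward simulation to a
single universal object.

Our tools are classical. The full tracker is an instance of the subset construction
\cite{RS} with silent moves. Lynch and Vaandrager \cite{LV} relate such constructions
to simulation proofs, and Liu et al.\ \cite{Liu} model check linearizability as trace
refinement against an atomic specification. Inserting letters into a word appears in
Hamza's study of the complexity of linearizability \cite{Hamza}. The action of words
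on sets of states and inverse images under erasing homomorphisms are textbook
automata theory. What we contribute is their use to remove the step-by-step matching
from the proof.

\section{Model and Definitions}

We work in the model of \cite{JJYH}. Fix a set $\Pi$ of asynchronous processes,
finite or infinite.

\begin{definition}[object type]
An {\em object type} $\tau$ has states, operations with their arguments, responses,
and a transition rule $\delta$. When process $\pi$ applies $\op(\argu)$ in state
$\sigma$, the possible pairs of new state and response form the set
$\delta(\sigma,\pi,\op,\argu)$. The marker $\bot$ is neither an operation nor a
response.
\end{definition}

The types of \cite{JJYH} are those in which each of these sets has at most one
element.

\subsection{Implementations and Their Behaviors}

An {\em implementation} $\Ocal$ of type $\tau$ with initial state $\sigma_0$ consists
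of initialized base objects and, for each process, a procedure for each operation. In
the {\em generator algorithm} $\A(\Ocal)$, every process keeps choosing an operation
and an argument and executing the corresponding procedure. In a {\em step}, one
process executes one line atomically. Lines may be nondeterministic and may access
any number of base objects. A {\em run} is a sequence of consecutive steps from an
initial configuration, and an {\em invariant} is a predicate that holds at the end of
every finite run.

A step is an {\em invocation} $\inv_\pi(\op,\argu)$, a {\em response}
$\ret_\pi(\res)$, or the execution of an {\em intermediate line}. Let $V$ be the set
of all invocation and response symbols. The {\em visible part} of a step is its
symbol in $V$ if it has one, and the empty word $\varepsilon$ otherwise. If the steps
of a finite run $R$ have visible parts $e_1,\ldots,e_k$, then its {\em behavior} is
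the word
\[
\behavior(R) = e_1e_2\cdots e_k \in V^*.
\]

\subsection{The Atomic Implementation}

The {\em atomic implementation} has a single base object, of type $\tau$ and
initialized to $\sigma_0$. Each procedure has two lines: the first applies the
operation to the base object, and the second returns the result. As in \cite{JJYH},
an {\em atomic configuration} is a pair $C=(\sigma,f)$. Here $\sigma$ is the state of
the base object, and $f(\pi)$ is $(\bot,\bot,\bot)$ if $\pi$ is {\em idle},
$(\op,\argu,\bot)$ if $\pi$ is {\em pending} (about to execute the first line), and
$(\op,\argu,\res)$ if $\pi$ has {\em linearized} (about to return $\res$). Let
$\pending(C)$ be the set of pending processes. In the initial configuration $C_0$,
the state is $\sigma_0$ and all processes are idle.

We label the execution of the first line by the name of the process. Every atomic
step then carries a letter from the disjoint union $V\cup\Pi$, as follows.

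\begin{center}
\begin{tabular}{lll}
\hline
letter & precondition & effect \\
\hline
$\inv_\pi(\op,\argu)$ & $\pi$ is idle & $f(\pi)\gets(\op,\argu,\bot)$ \\
$\pi$ & $\pi$ is pending with $\op(\argu)$, and
      & $\sigma\gets\sigma'$, $f(\pi)\gets(\op,\argu,\res)$ \\
      & $(\sigma',\res)\in\delta(\sigma,\pi,\op,\argu)$ & \\
$\ret_\pi(\res)$ & $\pi$ has linearized with response $\res$
      & $f(\pi)\gets(\bot,\bot,\bot)$ \\
\hline
\end{tabular}
\end{center}

For a word $w$, we write $C\step{w}C'$ if some sequence of these steps with labels
spelling $w$ leads from $C$ to $C'$. A finite {\em atomic run} is such a sequence
starting from $C_0$. Its behavior is $\erase(w)$, the word obtained from $w$ by
deleting the letters of $\Pi$.

\subsection{Linearizability}

\begin{definition}[linearizability]
A {\em linearization} of a finite run $R$ of $\A(\Ocal)$ is a finite atomic run with
the same behavior as $R$. The implementation $\Ocal$ is {\em linearizable} if each
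finite run of $\A(\Ocal)$ has a linearization.
\end{definition}

\section{Our Proof of the Tracking Theorem}

We recall the full tracker in its original form and then prove the theorem.

\subsection{The Full Tracker Augmentation}

For a finite set $S$ of processes, let $\Perm(S)\subseteq\Pi^*$ be the set of its
orderings.

\begin{definition}[full tracker \cite{JJYH}]
\label{def:tracker}
The {\em full tracker} $\Ocal^*$ is $\Ocal$ with one extra variable $\M^*$, the
{\em meta-configuration}, initialized to $\{C_0\}$. As part of every intermediate
step, invocation, and response, respectively, the current value $\M$ of this variable
is replaced by
\begin{align*}
\Evolve(\M) &= \{C'' \mid \exists C\in\M,\ S\subseteq\pending(C),\
   \alpha\in\Perm(S):\ C\step{\alpha}C''\},\\
\EvolveInv(\M,\op_\pi(\argu)) &= \{C'' \mid \exists C\in\M,\ C',\
   S\subseteq\pending(C'),\ \alpha\in\Perm(S):\
   C\step{\inv_\pi(\op,\argu)}C'\step{\alpha}C''\},\\
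\EvolveRet(\M,\pi,\res) &= \{C'' \mid \exists C\in\M,\ C',\
   S\subseteq\pending(C'),\ \alpha\in\Perm(S):\
   C\step{\ret_\pi(\res)}C'\step{\alpha}C''\}.
\end{align*}
\end{definition}

In \cite{JJYH}, the three kinds of arrow are written $\delta^*$, $\mathit{invoke}$,
and $\mathit{return}$. The added code neither influences nor blocks the original
code, so the runs of $\A(\Ocal^*)$ are the runs of $\A(\Ocal)$ annotated with values
of $\M^*$. We write $\M^*(R)$ for the value at the end of a finite run $R$.

\subsection{Main Theorem}

\begin{theorem}[tracking theorem \cite{JJYH}]
\label{thm:main}
For every type $\tau$, initial state $\sigma_0$, and set of processes $\Pi$, an
implementation $\Ocal$ is linearizable if and only if $\A(\Ocal^*)$ has the invariant
$\M^*\ne\varnothing$.
\end{theorem}

We need one piece of notation. For a set $\M$ of atomic configurations and a set $K$
of words, let
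\[
\M\cdot K=\{C' \mid \exists C\in\M,\ w\in K:\ C\step{w}C'\}.
\]
A path labeled $uv$ is a path labeled $u$ followed by a path labeled $v$, so
\begin{equation}
\label{eq:action}
(\M\cdot K)\cdot K'=\M\cdot(KK'),
\end{equation}
where $KK'$ is the set of concatenations. In this notation the three update rules
become one.

\begin{observation}
\label{obs:update}
A step with visible part $e$ replaces the meta-configuration $\M$ by
$\M\cdot(e\,\Pi^*)$.
\end{observation}

\begin{proof}
An atomic step labeled $\pi$ requires $\pi$ to be pending, removes it from the
pending set, and adds nobody. So any $\alpha\in\Pi^*$ that can be executed from a
configuration is an ordering of some of its pending processes. The quantifiers over
$S$ and $\Perm(S)$ in Definition~\ref{def:tracker} can therefore be replaced by
$\alpha\in\Pi^*$, after which each rule reads $\M\cdot(e\,\Pi^*)$.
\end{proof}

\begin{lemma}
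\label{lem:key}
For every finite run $R$, the set $\M^*(R)$ is the set of final configurations of the
linearizations of $R$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_k$ be the visible parts of the steps of $R$, where $k\ge0$. Then
\begin{align}
\M^*(R)
 &=\{C_0\}\cdot(e_1\Pi^*\,e_2\Pi^*\cdots e_k\Pi^*) \label{eq:one}\\
 &=\{C_0\}\cdot(\Pi^*\,e_1\Pi^*\,e_2\Pi^*\cdots e_k\Pi^*) \label{eq:two}\\
 &=\{C_0\}\cdot\{w\mid\erase(w)=\behavior(R)\}. \label{eq:three}
\end{align}
Equality \eqref{eq:one} composes the $k$ updates, using Observation~\ref{obs:update}
and \eqref{eq:action}. Equality \eqref{eq:two} holds because nobody is pending in
$C_0$, so that $\{C_0\}\cdot\Pi^*=\{C_0\}$. In \eqref{eq:three} the two sets of words
are the same: each consists of the words obtained from $e_1\cdots e_k$ by inserting
arbitrary strings of process names before, between, and after its letters. (An empty
$e_i$ merely repeats a factor, and $\Pi^*\Pi^*=\Pi^*$.) By the definition of a
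linearization, the right side of \eqref{eq:three} is the set named in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:key}, a finite run $R$ has a linearization if and only if
$\M^*(R)\ne\varnothing$. Quantifying over all finite runs gives the theorem.
\end{proof}

\section{(Partial) Trackers}

In applications, a prover usually keeps only some of the configurations that the full
tracker offers.

\begin{definition}[partial tracker \cite{JJYH}]
A {\em partial tracker} $\Ocal'$ extends $\Ocal$ with auxiliary variables and with
code that changes only those variables and never blocks a step. One of the variables,
$\M'$, is initialized to $\{C_0\}$. Every step replaces $\M'$ by a subset of what the
corresponding rule of Definition~\ref{def:tracker} yields when applied to $\M'$.
\end{definition}

\begin{theorem}[\cite{JJYH}]
An implementation $\Ocal$ is linearizable if and only if it has a partial tracker
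$\Ocal'$ such that $\A(\Ocal')$ has the invariant $\M'\ne\varnothing$.
\end{theorem}

\begin{proof}
If $\Ocal$ is linearizable, take $\Ocal'=\Ocal^*$ and apply Theorem~\ref{thm:main}.
Conversely, let $\Ocal'$ have the invariant, and execute it along any finite run $R$
of $\A(\Ocal)$. Since $\M\cdot K$ is monotone in $\M$, the final value of $\M'$ is
contained in the right side of \eqref{eq:one}. Hence $\M^*(R)\ne\varnothing$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion and Remarks}

We have derived the tracking theorem from three equalities. The argument uses two
facts about the atomic object: consecutive linearization steps belong to distinct
processes that were pending beforehand, and nobody is pending initially. Everything
else concerns words.

The formula also shows why the full tracker's updates at intermediate lines are
redundant: each contributes a factor $\Pi^*$ next to one that is already there. In
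the original proof this fact is a case of the induction, whereas here it is the
identity $\Pi^*\Pi^*=\Pi^*$. Our proof has not been mechanized, and it would be
interesting to see whether it shortens the existing formal developments.

\end{document}
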